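# Optimal weights and repeated constraints for full-Newton step methods in convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex quadratic optimization (CQO) problem with $n$ sign constraints and a strictly feasible primal-dual pair. Let $L=\log\frac n\epsilon$ lie between $1$ and $\sqrt n$. We prove that the sign constraints can be repeated, to a total of $N=O(n\sqrt{\log n})$, so that the classical central path becomes short. Full-Newton steps started on it reduce the duality gap from order $n$ to $\epsilon$ in $O(N^{1/4}L^{3/2})$ iterations, inside the usual narrow neighborhood. The exponent $1/4$ cannot be lowered.

We also determine how much non-central weights can help. With the best weights between $1$ and an integer $\sigma$ and of mean at most $3$, the fixed-update weighted method, kept in its narrow neighborhood, needs
$$\Theta\big(\sigma^{-1/4}\sqrt n\,L+n^{1/4}L^{3/2}\big)$$
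iterations in the worst case, once $L$ exceeds an absolute constant. The weights and multiplicities depend on the problem and on $\epsilon$. We prove that they exist, and give no efficient method for finding them.

**Keywords** Convex quadratic optimization; weighted interior point methods; full-Newton steps; redundant constraints; Sonnevend curvature; complexity of algorithms

## 1. Introduction

We study the CQO problem
$$(P)\qquad \min_x\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}$$
together with its dual
$$(D)\qquad \max_{x,y,z}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\}.$$
Here $Q$ is symmetric of order $n\ge2$, and $A$ is an $m\times n$ matrix of rank $m$.

Classical primal-dual methods follow the central path $xz=\mu e$. They take $O(\sqrt n\,L)$ Newton steps to bring the duality gap from $n$ to $\epsilon$. Weighted methods, a special case of the target-following methods of Jansen et al. [5], follow a path $xz=\mu w^0$ instead. For CQO, Achache [1] proved the bound $O(\sqrt n\,\sigma_C(w^0)L)$, where $\sigma_C(w)=\max(w)/\min(w)$. As in linear optimization (LO) [5, 11], the bound is smallest for equal weights. This leaves open whether unequal weights can make such a method faster on every problem, and by how much.

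Integer weights amount to repeating constraints, and redundant constraints are known to be harmful. Deza et al. [4] used them to bend the central path towards all vertices of a Klee–Minty cube. Mut and Terlaky [9] used them to force $n^{1/2-\gamma}$ predictor-corrector iterations, for any fixed $\gamma>0$.

Exponents below $1/2$ are known under structural assumptions. The closest work is that of Sonnevend, Stoer and Zhao [12, 14]. They bounded the number of steps by a curvature integral and obtained the exponents $1/4$ and $3/8$ for special classes of LO problems. Mądry [8] went below $1/2$ for unit-capacity flows, and Vladu [13] obtained $1/3$ for quadratic problems with an M-matrix. Lee and Sidford [7] use efficiently computed weights, which change during the run, to replace $n$ by the rank up to logarithmic factors. This leaves the exponent at $1/2$ when $m$ and $n-m$ are both of order $n$.

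We show that suitable fixed weights attain the exponent $1/4$ on every CQO problem with a strictly feasible pair. For $1\le L\le\sqrt n$ and runs started on the path, the results are the following.

* For every integer $\sigma\ge1$ there are weights in $[1,\sigma]$, of mean at most $3$, with which the iteration of [1] stays in its narrow neighborhood and stops after $O(\sigma^{-1/4}\sqrt n\,L+n^{1/4}L^{3/2})$ steps (Theorem 3.1).
* The problem has a description with $N=O(n\sqrt{\log n})$ sign constraints, all copies of the original ones, whose *classical* central path is followed in $O(N^{1/4}L^{3/2})$ steps. The curvature integral obeys the same bound (Theorem 3.2).
* For these classes of weights, a fixed update parameter and $L$ above an absolute constant, both iteration bounds are optimal up to a constant factor, already for LO (Theorem 3.3). The exponent $1/4$ is optimal for unrestricted multiplicities too (Remark 3.1).

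The upper bounds concern the best path, and do not count the cost of finding it or of reaching its first point. Unlike [7, 8, 13], they do not give a faster solver.

The proof has three parts. A regularity lemma shows that a path has small curvature wherever no coordinate changes by more than a small fixed percentage. Brouwer's theorem provides weights for which this holds on all time intervals of a suitable length. A concentration argument then rounds the weights. Giving more weight to fast-moving coordinates is an idea from [8], and weights defined by a fixed-point equation occur in [7]. Passing from a randomized fixed point to a deterministic one by concentration is familiar from Lipschitz games [2].

Section 2 describes the paths, the repeated descriptions and the algorithm. Section 3 proves the upper and lower bounds, and Section 4 concludes.

Products, quotients, functions and inequalities of vectors are taken componentwise. We write $e$ for the all-ones vector, $e_j$ for the $j$-th unit vector and $\|\cdot\|$ for the Euclidean norm. For $w>0$ we put $\|u\|_w=(\sum_iw_iu_i^2)^{1/2}$. The letter $C$ denotes positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

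## 2. The weighted path and the search direction

A pair $(x,z)$ is *strictly feasible* if $x,z>0$ and the equations of $(P)$ and $(D)$ hold for some $y$. Two assumptions are in force throughout.

**Assumption 1.** A strictly feasible pair exists.

**Assumption 2.** The matrix $Q$ is positive semidefinite.

For each $w>0$ there is then exactly one strictly feasible pair $(x(w),z(w))$ with $xz=w$ [1, 6]. We call it the *$w$-center*. Differences of feasible pairs lie in the subspace
$$\mathcal S=\{(\Delta x,\Delta z):\ A\Delta x=0,\ \Delta z-Q\Delta x\in\operatorname{range}A^T\}.$$
The full-Newton step from $(x,z)$ with target $w^+$ is $x^+=x+\Delta x$, $z^+=z+\Delta z$, where
$$(\Delta x,\Delta z)\in\mathcal S,\qquad z\Delta x+x\Delta z=w^+-xz. \tag{1}$$
This system is nonsingular. By the implicit function theorem, the $w$-center is therefore a smooth function of $w$.

Convexity enters our estimates through the following standard inequality.

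**Lemma 2.1.** *Let $x,z>0$, let $xz$ be a positive multiple of $w$, and let $(x\xi,z\zeta)\in\mathcal S$. Then*
$$\|\xi\|_w^2+\|\zeta\|_w^2\le\|\xi+\zeta\|_w^2 .$$

*Proof.* The number $\sum_iw_i\xi_i\zeta_i$ is a positive multiple of $(x\xi)^T(z\zeta)=(x\xi)^TQ(x\xi)\ge0$. □

We parametrize the *weighted path* of $w$ by letting $(x(t),z(t))$ be the $\exp(-t)w$-center, and we put
$$\phi(t,w)=\log x(t),\qquad p(t,w)=\dot x/x,\qquad q(t,w)=\dot z/z .$$
Since $p+q=-e$, Lemma 2.1 gives
$$\|p\|_w^2+\|q\|_w^2\le e^Tw. \tag{2}$$

The *residual* of $(x,z)$ for a target $w$ is $r=xz/w-e$. In this notation the proximity measure of [1] is
$$\delta=\frac1{2\sqrt{\min(w)}}\left\|\frac r{\sqrt{e+r}}\right\|_w .$$
If $k$ is a positive multiple of $w$, we also write
$$\delta_k=\frac12\left\|\frac r{\sqrt{e+r}}\right\|_k=\sqrt{\min(k)}\;\delta. \tag{3}$$

### 2.1. Repeated constraints

Let $k$ be a vector of positive integers and let $N=e^Tk$. The *repeated description* $(P_k)$ replaces $x_i$ by nonnegative variables $x_{i1}=\dots=x_{ik_i}$, with the original data acting on $x_{i1}$. It is a CQO problem in standard form with $N$ variables, and it is equivalent to $(P)$. Its dual slacks $z_{il}$ satisfy its dual equations exactly when the sums $z_i=\sum_lz_{il}$ satisfy those of $(D)$.

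The map $x_{il}=x_i$, $z_{il}=z_i/k_i$ preserves the duality gap. It sends the $\mu k$-center of $(P)$ to the $\mu e$-center of $(P_k)$. By uniqueness in (1), it also sends the Newton step with target $\mu k$ to the Newton step with target $\mu e$. The residual $r_i$ is repeated $k_i$ times.

Hence the classical method on $(P_k)$, started on its central path, is the weighted method on $(P)$, and its classical proximity measure is $\delta_k$. Sonnevend's curvature [12] of the central path of $(P_k)$ is
$$\kappa(\mu)=\Big\|\mu\,\frac{dx}{d\mu}\,\frac{dz}{d\mu}\Big\|^{1/2}=\|pq\|_k^{1/2}, \tag{4}$$
where the first norm is taken in $\mathbf R^N$. The curvature integral is $\int\kappa(\mu)\,d\mu/\mu$.

### 2.2. The algorithm

We use the iteration of [1], with a different update parameter.

> **Algorithm 2.1**
>
> **Input:** weights $w^0>0$, an accuracy $\epsilon>0$, an update parameter $0<\theta<1$.
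>
> Set $w:=w^0$ and let $(x,z)$ be the $w^0$-center.
>
> **While** $x^Tz\ge\epsilon$: replace $w$ by $(1-\theta)w$ and take the full-Newton step with target $w$.

The residual and proximity of an iterate always refer to the target that produced it. For $K\ge1$, a run is *$K$-close* if all its iterates are strictly feasible and satisfy $\delta\le1/\sqrt{2K}$. The case $K=1$ is the narrow neighborhood of [1].

**Remark 2.1.** The analysis in [1] also keeps each iterate close to the *next* target. At the first step this already forces $\theta=O(n^{-1/2})$ on every problem. We do not impose that condition.

From now on $\sigma$ is a positive integer, $1\le L=\log\frac n\epsilon\le\sqrt n$, and
$$\mathcal W_\sigma=\{w:\ e\le w\le\sigma e,\ e^Tw\le3n\},\qquad R=L+\sqrt{n/\sigma},\qquad T=4L .$$
If $w^0\in\mathcal W_\sigma$, then $\sigma_C(w^0)\le\sigma$ and the initial gap lies between $n$ and $3n$. Any other initial scale reduces to this one by rescaling the objective. Note that
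$$n^{1/4}\sqrt R\,L=\Theta\big(\sigma^{-1/4}\sqrt n\,L+n^{1/4}L^{3/2}\big).$$

## 3. Complexity analysis

Besides Brouwer's theorem, we use two published results.

**Interpolation** (Gagliardo–Nirenberg [10]). For $u\in C^3[0,1]$ put $\langle u\rangle^2=\int_0^1\big(u^2+(u''')^2\big)$. Then
$$\|u'\|_{L^6}^3\le C\|u\|_{L^\infty}^2\langle u\rangle,\qquad \|u''\|_{L^3}^3\le C\|u\|_{L^\infty}\langle u\rangle^2,\qquad \|u'\|_{L^\infty}^2\le C\|u\|_{L^\infty}\langle u\rangle. \tag{5}$$
The last inequality combines $\|u'\|_{L^\infty}^2\le C\|u\|_{L^\infty}\|u\|_{C^2}$ with the embedding $\|u\|_{C^2}\le C\langle u\rangle$.

**Concentration** ([3, Theorem 6.7], applied to $\pm f$). Let $f$ be a function of independent random variables that take at most two values each. Let $f^{(j)}$ be its value after the $j$-th variable is switched. If $\sum_j(f-f^{(j)})^2\le V$ at every outcome, then
$$\Pr\big(|f-\mathbb Ef|>\lambda\big)\le2\exp\big(-\lambda^2/(2V)\big)\qquad(\lambda>0). \tag{6}$$

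### 3.1. Upper bounds

The first lemma turns a bound on the oscillation of the coordinates into a pointwise bound on the curvature. Its constants do not depend on the dimension.

**Lemma 3.1.** *There is an absolute constant $\eta\in(0,\frac12]$ with the following property. Let $w>0$, and let $I$ be an interval of length $\ell\in(0,\eta]$ on which every $\phi_i(\cdot,w)$ varies by at most $\eta$. Then*
$$\|p^2+q^2\|_w\le\frac{C\sqrt{e^Tw}}{\ell}\qquad\text{on }I .$$

*Proof.* Write $I=[t_0,t_0+\ell]$. For $\tau\in[0,1]$ put
$$u(\tau)=\log\frac{x(t_0+\ell\tau)}{x(t_0)},\qquad v(\tau)=\log\frac{z(t_0+\ell\tau)}{z(t_0)} .$$
Primes denote derivatives in $\tau$. Since $u+v=-\ell\tau e$, we have $v'''=-u'''$ and $|u_i|,|v_i|\le2\eta\le1$. We shall bound the finite quantity
$$S=\sum_iw_i\big(\langle u_i\rangle^2+\langle v_i\rangle^2\big).$$

Let $U=3u'u''+(u')^3$ and $V=3v'v''+(v')^3$. Then $x'''/x=u'''+U$ and $z'''/z=-u'''+V$. Since $(x''',z''')\in\mathcal S$, Lemma 2.1 gives $\|u'''+U\|_w\le\|U+V\|_w$. Hence
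$$\|u'''\|_w=\|v'''\|_w\le2\|U\|_w+\|V\|_w .$$
By Hölder's inequality and (5),
$$\|U_i\|_{L^2}\le3\|u_i'\|_{L^6}\|u_i''\|_{L^3}+\|u_i'\|_{L^6}^3\le C\eta\langle u_i\rangle,$$
and in the same way $\|V_i\|_{L^2}\le C\eta\langle v_i\rangle$. So the third derivatives contribute at most $C\eta^2S$ to $S$.

Integrating (2) gives $\|u(\tau)\|_w^2+\|v(\tau)\|_w^2\le\ell^2e^Tw$. Therefore $S\le C\eta^2S+\ell^2e^Tw$. We fix $\eta$ so that $C\eta^2\le\frac12$ and obtain $S\le2\ell^2e^Tw$.

Finally, $u'=\ell p$ and $v'=\ell q$. The last inequality in (5) yields
$$\ell^4\|p^2+q^2\|_w^2\le2\sum_iw_i\big((u_i')^4+(v_i')^4\big)\le CS\le C\ell^2e^Tw .\qquad\square$$

Fix this $\eta$ and put $\ell=\eta^2/(256R)$. We call $w$ *steady* if
$$|\phi_i(t,w)-\phi_i(t',w)|\le\eta\quad\text{for all }i\text{ and all }t,t'\in[0,T]\text{ with }|t-t'|\le\ell .$$
The next lemma shows that steady weights allow long full-Newton steps.

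**Lemma 3.2.** *There is a constant $C_0$ with the following property. Let $w^0\in\mathcal W_\sigma$ be steady, let $K\ge1$ and $k=Kw^0$, and let*
$$\theta=\frac1{C_0(Kn)^{1/4}\sqrt R}. \tag{7}$$
*Then $\|p^2+q^2\|_k\le CR\sqrt{Kn}$ on $[0,T]$. All iterates of Algorithm 2.1 are strictly feasible with $\delta_k\le0.1$, and the algorithm stops after at most $\lceil3L/\theta\rceil$ steps.*

*Proof.* The first claim follows from Lemma 3.1, because $\|\cdot\|_k=\sqrt K\|\cdot\|_{w^0}$. Let $h=-\log(1-\theta)$. For $C_0$ large enough we have $h\le1$ and $h^2\|p^2+q^2\|_k\le1/200$ on $[0,T]$.

Let $(\bar x,\bar z)$ and $(\hat x,\hat z)$ be the points of the path at times $t$ and $t+h\le T$. Put $\hat\alpha=\hat x/\bar x-e$ and $\hat\beta=\hat z/\bar z-e$. By the Cauchy–Schwarz and triangle inequalities,
$$\big\|\log^2(\hat x/\bar x)+\log^2(\hat z/\bar z)\big\|_k\le h\int_t^{t+h}\|p^2+q^2\|_k\le\frac1{200}.$$
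As $k\ge e$, each of these logarithms is at most $0.08$ in absolute value. On that range $|\exp(s)-1|\le1.1|s|$, so $\|\hat\alpha^2+\hat\beta^2\|_k\le0.01$.

Let $(x,z)$ be the iterate at time $t$, and put
$$\alpha=x/\bar x-e,\qquad\beta=z/\bar z-e,\qquad d^2=\|\alpha\|_k^2+\|\beta\|_k^2 .$$
We prove by induction that $d\le0.1$. Initially $d=0$. Suppose that $d\le0.1$. Then $\|\alpha^2+\beta^2\|_k\le d^2\le0.01$, and hence
$$\|(\hat\alpha-\alpha)(\hat\beta-\beta)\|_k\le\|\hat\alpha^2+\hat\beta^2+\alpha^2+\beta^2\|_k\le0.02 .$$
Let $\pi=(e+\alpha)(e+\beta)\ge0.81e$. Then $xz$ is a multiple of $k\pi$, and (1) with $w^+=\hat x\hat z$ can be written as
$$\frac{x^+-\hat x}{x}+\frac{z^+-\hat z}{z}=\frac{(\hat\alpha-\alpha)(\hat\beta-\beta)}{\pi}.$$
Lemma 2.1 with weights $k\pi$ gives
$$\left(\Big\|\frac{x^+-\hat x}{x}\Big\|_k^2+\Big\|\frac{z^+-\hat z}{z}\Big\|_k^2\right)^{1/2}\le\frac{0.02}{0.81}.$$
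The components of $x/\hat x$ and $z/\hat z$ are at most $1.1/0.9$. So the new value of $d$ is below $0.04$, and the induction is complete.

The bound $d\le0.1$ implies $x,z>0$. It also gives $\|r\|_k=\|\alpha+\beta+\alpha\beta\|_k\le0.15$, and so $\delta_k\le0.1$. The gap at time $t$ is at most $3.45\,n\exp(-t)$, which is below $\epsilon$ for $t\ge3L$. The first multiple of $h$ that is at least $3L$ does not exceed $T$. Since $h\ge\theta$, the bound on the number of steps follows. □

It remains to find steady weights. We treat real and rounded weights together. Let
$$\mathcal K=\{w:\ e\le w\le\sigma e,\ e^Tw\le2n\}.$$
To each $w\in\mathcal K$ we attach a random vector $\tilde w$ by one of two rules.

* *No rounding:* $\tilde w=w$.
* *Rounding at an integer level $K\ge1$:* each $w_j$ is rounded independently to one of the two adjacent multiples of $1/K$, so that $\mathbb E\tilde w_j=w_j$. Multiples of $1/K$ are left unchanged.

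Under both rules $\tilde w\in\mathcal W_\sigma$ and $\tilde w\ge w/2$. Moreover $\mathbb EF(\tilde w)$ is continuous in $w$ for every continuous $F$. Under the second rule this holds because a grid point $u$ has probability $\prod_j\max\{0,1-K|w_j-u_j|\}$.

**Lemma 3.3.** *Under either rule there is $w\in\mathcal K$ such that $\bar\phi_i(t)=\mathbb E\phi_i(t,\tilde w)$ satisfies*
$$|\bar\phi_i(t)-\bar\phi_i(t')|\le\eta/4$$
*for all $i$ and all $t,t'\in[0,T]$ with $|t-t'|\le\ell$.*

*Proof.* Define the continuous maps
$$G_i(w)=\mathbb E\Big[\frac{\tilde w_i}T\int_0^Tp_i(t,\tilde w)^2\,dt\Big],\qquad \Phi_i(w)=\min\Big\{\sigma,\ 1+\tfrac12G_i(w)\Big\}.$$
By (2), $e^TG(w)\le\mathbb E\,e^T\tilde w\le2n$. So $\Phi$ maps the compact convex set $\mathcal K$ into itself, and it has a fixed point $w$ by Brouwer's theorem.

If $w_i<\sigma$, then $G_i(w)\le2w_i$. Since $\tilde w_i\ge w_i/2$, this gives $\mathbb E\int_0^Tp_i^2\le4T$. By the Cauchy–Schwarz inequality, the increment of $\bar\phi_i$ is at most $\sqrt{4T\ell}\le\eta/4$.

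If $w_i=\sigma$, then $\tilde w_i=\sigma$, and (2) gives $|p_i|\le\sqrt{3n/\sigma}$. The increment is then at most $\sqrt3R\ell\le\eta/4$. □

Without rounding, Lemma 3.3 already gives a steady vector. With rounding, we must show that $\phi_i(t,\tilde w)$ stays near its mean. For this it is not enough to bound the effect of each rounding separately. The following lemma bounds the sum of the squared effects, independently of $n$.

**Lemma 3.4.** *Let $K\ge4$ and $w\ge e$. For $j=1,\dots,n$ let $w^{(j)}=w+s_je_j/K$ with $s_j\in\{-1,0,1\}$, and suppose that $w^{(j)}\ge e$. Then, for all $i$ and $t$,*
$$\sum_j\big(\phi_i(t,w^{(j)})-\phi_i(t,w)\big)^2\le\frac{16}{K^2}.$$

*Proof.* Let $(x,z)$ and $(x^{(j)},z^{(j)})$ be the centers of $\exp(-t)w$ and $\exp(-t)w^{(j)}$. Put $\alpha^j=x^{(j)}/x-e$ and $\beta^j=z^{(j)}/z-e$.

Move the weights along the segment $w+\tau s_je_j/K$, $0\le\tau\le1$. They remain at least $1$. By Lemma 2.1, the derivatives of $\log x$ and $\log z$ in $\tau$ therefore have Euclidean norm at most $1/K$. Integrating and exponentiating gives
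$$\|\alpha^j\|,\ \|\beta^j\|\le2/K\le1/2. \tag{8}$$

Let $\Lambda$ be the maximum of $\|\sum_j\lambda_j\alpha^j\|_w$ over all $\lambda$ with $\|\lambda\|=1$. Taking $\lambda$ proportional to $(\alpha_i^j)_j$ shows that
$$w_i\sum_j(\alpha_i^j)^2\le\Lambda^2\qquad\text{for every }i. \tag{9}$$
The center equations give $\alpha^j+\beta^j=s_je_j/(Kw_j)-\alpha^j\beta^j$. All pairs $(x\alpha^j,z\beta^j)$ lie in $\mathcal S$, and so do their linear combinations. For $\|\lambda\|=1$, Lemma 2.1 therefore yields
$$\Big\|\sum_j\lambda_j\alpha^j\Big\|_w\le\Big\|\sum_j\lambda_j(\alpha^j+\beta^j)\Big\|_w\le\frac1K+\Big\|\sum_j\lambda_j\alpha^j\beta^j\Big\|_w .$$
By the Cauchy–Schwarz inequality, (9) and (8),
$$\Big\|\sum_j\lambda_j\alpha^j\beta^j\Big\|_w^2\le\sum_iw_i\Big(\sum_j(\alpha_i^j)^2\Big)\Big(\sum_j\lambda_j^2(\beta_i^j)^2\Big)\le\Lambda^2\sum_j\lambda_j^2\|\beta^j\|^2\le\frac{\Lambda^2}4 .$$
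Thus $\Lambda\le1/K+\Lambda/2$, that is, $\Lambda\le2/K$. The claim follows from (9), because $|\log(1+\alpha_i^j)|\le2|\alpha^j_i|$. □

We can now round the fixed point.

**Lemma 3.5.** *There is a constant $C_1$ such that, for every integer $K\ge C_1\sqrt{\log n}$, some steady $w^0\in\mathcal W_\sigma$ has $Kw^0$ integral.*

*Proof.* Take $w$ from Lemma 3.3, with rounding at level $K$. For $C_1$ large we have $K\ge4$, so Lemma 3.4 applies at every outcome $\tilde w$. By (6),
$$\Pr\big(|\phi_i(t,\tilde w)-\bar\phi_i(t)|>\eta/8\big)\le2\exp(-\eta^2K^2/2048)$$
for all $i$ and $t$.

Choose a grid in $[0,T]$ of mesh at most $\eta/(16\sqrt{3n})$. Since $L\le\sqrt n$, it needs only $O(n)$ points. For $C_1$ large, a union bound over the $O(n^2)$ pairs $(i,t)$ gives an outcome $w^0$ whose deviations at the grid points are all at most $\eta/8$.

By (2), both $\phi_i(\cdot,w^0)$ and $\bar\phi_i$ are $\sqrt{3n}$-Lipschitz. Hence they differ by at most $\eta/4$ on all of $[0,T]$. By Lemma 3.3, $w^0$ is steady. □

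These lemmas give the two upper bounds.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $1\le L\le\sqrt n$, and let $\sigma$ be a positive integer. There is $w^0\in\mathcal W_\sigma$ for which Algorithm 2.1 with $\theta=1/(C_0n^{1/4}\sqrt R)$ keeps all iterates strictly feasible with $\delta\le0.1$, and stops after*
$$O\big(\sigma^{-1/4}\sqrt n\,L+n^{1/4}L^{3/2}\big)$$
*iterations.*

*Proof.* Lemma 3.3 without rounding gives a steady $w^0$. Apply Lemma 3.2 with $K=1$, and note that $\delta\le\delta_k$ by (3). □

**Theorem 3.2.** *Under the same hypotheses, let $K=\lceil C_1\sqrt{\log n}\,\rceil$. There are integers $K\le k_i\le\sigma K$ with $N=e^Tk\le3Kn$ such that $(P_k)$ has the following properties.*

1. *Start the classical full-Newton step method at the central point with $\mu=1/K$, whose gap lies in $[n,3n]$, and take $\theta$ from (7). All iterates are strictly feasible with proximity at most $0.1$, and the gap falls below $\epsilon$ after $O(N^{1/4}\sqrt R\,L)$ iterations.*
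2. *On the part of the central path with gap between $\epsilon$ and $n$, we have $\kappa(\mu)=O(N^{1/4}\sqrt R)$. The curvature integral of this part is $O(N^{1/4}\sqrt R\,L)$.*

*For $\sigma=n$, the number of iterations and the curvature integral are both*
$$O(N^{1/4}L^{3/2})=O\big(n^{1/4}(\log n)^{1/8}L^{3/2}\big).$$

*Proof.* Take $w^0$ from Lemma 3.5 and put $k=Kw^0$, so that $Kn\le N\le3Kn$. Part 1 is Lemma 3.2, read through Section 2.1. The part of the path in part 2 corresponds to a subinterval of $[0,T]$ of length $L$. So part 2 follows from (4) and the first claim of Lemma 3.2. □

### 3.2. Lower bounds

In this subsection $L_0\le L\le\sqrt n$, where $L_0$ is a sufficiently large absolute constant. In particular $n$ is large. We write the current target as $\mu w^0$. For one step we put $\xi=\Delta x/x$ and $\zeta=\Delta z/z$. By (1),
$$\xi+\zeta=-\frac{\theta e+r}{e+r},\qquad \xi\zeta=\frac{(1-\theta)r^+}{e+r}, \tag{10}$$
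where $r^+$ is the new residual.

We first limit how fast coordinates can grow in a close run.

**Lemma 3.6.** *Consider a $K$-close run with $w^0\in\mathcal W_\sigma$, in which $\theta\in[0,1)$ may change from step to step. Then*

1. $\frac14e\le e+r\le4e$ *and* $\|r\|_{w^0}\le5/\sqrt K$ *at every iterate;*
2. $x^+\le5x$ *and* $z^+\le5z$ *at every step;*
3. $\big(\sum_iw_i^0\max\{\zeta_i,0\}^4\big)^{1/4}\le10K^{-1/4}$ *at every step, and the same holds for $\xi$.*

*Proof.* We have $r_i^2\le2(1+r_i)$, so $2-\sqrt3\le1+r_i\le2+\sqrt3$. Since $\min(w^0)\le3$, it follows that $\|r\|_{w^0}\le4\sqrt3\,\delta\le5/\sqrt K$. This proves part 1.

By (10), $x^+/x+z^+/z=e+(1-\theta)e/(e+r)\le5e$. Both terms on the left are positive, which proves part 2.

If $\zeta_i>0$, then $\zeta_i\le4$, and (10) gives
$$\zeta_i^2=\zeta_i(\xi_i+\zeta_i)-\xi_i\zeta_i\le16|r_i|+4|r_i^+| .$$
Taking $\|\cdot\|_{w^0}$ proves part 3. The argument for $\xi$ is the same. □

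The first example minimizes a piecewise linear approximation of a parabola. It has too many breakpoints for the available weight to smooth most of them.

**Lemma 3.7.** *There is an LO problem with $n$ variables, satisfying Assumption 1, with the following property. For all $\sigma$, $K\ge1$ and $w^0\in\mathcal W_\sigma$, every $K$-close run needs $\Omega\big((Kn)^{1/4}L^{3/2}\big)$ steps, even if $\theta\in[0,1)$ changes from step to step.*

*Proof.* Put $J=\lfloor n/4\rfloor$ and $h=L/(2J)\le1$. For $1\le j\le J$ let $\gamma_j=\exp(-jh)$ and $c_j=nh\gamma_j$. Note that $\epsilon=n\gamma_J^2$. The problem is
$$\min\Big\{\sum_jc_ju_j:\ s_1=\dots=s_{n-2J},\ \ u_j-v_j=s_1-\gamma_j\ \ (1\le j\le J)\Big\},$$
with all variables nonnegative. Its optimal value is $0$.

Let $s$ be the common value of the $s_l$, and let $Z$ be the sum of their dual slacks. Let $\alpha_j$ and $\beta_j$ be the dual slacks of $u_j$ and $v_j$. The dual equations are
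$$\alpha_j+\beta_j=c_j,\qquad Z=\sum_j\beta_j ,$$
so strictly feasible pairs exist. By Lemma 3.6, every iterate satisfies
$$\mu n/8\le sZ\le x^Tz\le12\mu n. \tag{11}$$

*Step 1: $s$ controls $\mu$ and $Z$.* If $\gamma_j>193s$, then $v_j\ge192s$. By (11), these indices contribute at most $\mu n/16$ to $sZ=\sum_js\beta_j$. The other indices contribute at most $s\sum_{\gamma_j\le193s}c_j\le386ns^2$. Using (11) again,
$$\mu\le Cs^2,\qquad Z\le Cns. \tag{12}$$

*Step 2: $s$ cannot drop quickly.* Suppose that $s\ge21\gamma_J$, and put $\bar s=\min\{s,1\}$. At least $1/h$ indices satisfy $\exp(-3)\bar s\le\gamma_j\le\exp(-1)\bar s$, and each of them has $u_j\ge s/2$. Hence
$$x^Tz\ge\sum_jc_ju_j\ge ns\bar s/41>\epsilon .$$
So the last iterate has $s<21\gamma_J$. Also, (11) gives $x^Tz\le96sZ$, and therefore $Z\ge n\bar s/C$.

Summing (1) over the variables $s_l$ gives $s^+/s+Z^+/Z>1$. Thus $s^+>s/2$ or $Z^+>Z/2$. In the second case we apply (12) to the new iterate. In both cases we obtain
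$$s^+\ge\min\{s,1\}/C_2\qquad\text{whenever }s\ge21\gamma_J, \tag{13}$$
for a constant $C_2\ge2$. By (12), we may enlarge $C_2$ so that the initial value of $s$ is at least $1/C_2$.

*Step 3: most breakpoints are crossed in a short range of $s$.* Call $j$ *good* if $42\gamma_J\le\gamma_j\le1/(2C_2)$ and the weights of $u_j$ and $v_j$ are at most $60$. The first condition excludes $O(1/h)=O(J/L)$ indices. The second excludes at most $n/20\le J/4$. So at least $J/2$ indices are good.

Fix a good $j$ and consider the last iterate with $s\ge2\gamma_j$. By (13), $s\le2C_2\gamma_j$ holds at this iterate, and it clearly holds at all later ones. By (12) and Lemma 3.6, these iterates satisfy
$$u_j\alpha_j,\ v_j\beta_j\le240\mu\le\rho\,\gamma_jc_j,\qquad\text{where }\rho=\frac{C}{nh}=O(1/L). \tag{14}$$
We take $L_0$ so large that $\rho\le1/40$.

At the first of these iterates $u_j\ge\gamma_j$, so $\alpha_j\le c_j/4$. At the end of the run $v_j\ge\gamma_j/2$, so $\beta_j\le2\rho c_j$ and $\alpha_j\ge c_j/2$. Among these iterates, take the first one with $\alpha_j\ge c_j/2$, and the last one before it with $\alpha_j\le c_j/4$. *Assign* to $j$ the steps between the two. Over these steps $\alpha_j$ at least doubles, so its positive relative increments add up to at least $\log2$.

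By Lemma 3.6(2), each assigned step starts with $c_j/20\le\alpha_j<c_j/2$. Then (14) gives $u_j,v_j\le20\rho\gamma_j$. Hence $|s/\gamma_j-1|\le20\rho\le\frac12$, and so $|\log s+jh|\le40\rho$. A single step is therefore assigned to at most
$$M=1+80\rho/h=O(n/L^2)$$
indices.

*Step 4: counting.* By Hölder's inequality and Lemma 3.6(3), one step contributes at most $10K^{-1/4}M^{3/4}$ to the increments of all indices to which it is assigned. The total required is at least $(J/2)\log2$. So the number of steps is $\Omega(K^{1/4}nM^{-3/4})=\Omega\big((Kn)^{1/4}L^{3/2}\big)$. □

The second example has a single corner, which a weight of at most $\sigma$ cannot smooth enough.

**Lemma 3.8.** *Let $\sigma\le n/L^2$. There is an LO problem with $n$ variables, satisfying Assumption 1, on which every $K$-close run with $w^0\in\mathcal W_\sigma$ and fixed $\theta$ needs $\Omega\big(K^{1/4}\sigma^{-1/4}\sqrt n\,L\big)$ steps.*

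*Proof.* Minimize $ns_1/4$ subject to $s_1=\dots=s_{n-1}$ and $s_1+v=1$, with all variables nonnegative. Define $s$ and $Z$ as before, and let $\beta$ be the dual slack of $v=x_n$. The dual equation is $Z=n/4+\beta$, so Assumption 1 holds. Put $\omega=w_n^0$ and $\rho=\sqrt{\omega/n}\le1/L_0$.

Initially $Z\ge sZ\ge n-1$. So $\beta\ge n/2$ and $v\le2\rho^2<\rho$. At the end $ns/4<\epsilon$, so $v>1/2$. By Lemma 3.6(2), some step starts with $\rho\le v\le5\rho$. At that point $s\ge1/2$ and $\beta\le4\omega/v\le4n\rho$. Hence $v/s\le10\rho$ and $\beta/Z\le16\rho$.

Let $\bar r$ be the $w^0$-weighted mean of $r_1,\dots,r_{n-1}$. By Lemma 3.6(1), $|\bar r|\le C/\sqrt{Kn}$ and $\frac14\le1+\bar r\le4$. Summing (1) over the first $n-1$ variables gives
$$\frac{\theta+\bar r}{1+\bar r}=-\frac{\Delta s}s-\frac{\Delta Z}Z=\frac vs\,\xi_n-\frac\beta Z\,\zeta_n .$$
By Lemma 3.6 and (10),
$$\xi_n\le10(K\omega)^{-1/4},\qquad-\zeta_n\le\xi_n+4\theta+4|r_n|\le30(K\omega)^{-1/4}+4\theta .$$
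Therefore
$$\theta\le C/\sqrt{Kn}+C\rho(K\omega)^{-1/4}+256\rho\,\theta .$$
For $L_0\ge512$ the last term can be absorbed. We obtain $\theta\le C(\sigma/K)^{1/4}/\sqrt n$, and in particular $\theta\le\frac12$.

The gap is always at least $\mu n/4$, so the run cannot stop before $\mu<4\exp(-L)$. This takes $\Omega(L/\theta)$ steps. □

Together, the two examples match the upper bounds.

**Theorem 3.3.** *Let $L_0\le L\le\sqrt n$ and let $\sigma$ be a positive integer. There is an LO problem with $n$ variables, satisfying Assumption 1, such that for all $K\ge1$, $w^0\in\mathcal W_\sigma$ and $\theta$, every $K$-close run of Algorithm 2.1 takes $\Omega\big((Kn)^{1/4}\sqrt R\,L\big)$ steps. Consequently:*

1. *With the best $w^0\in\mathcal W_\sigma$ and the best fixed $\theta$ for each problem, the worst-case length of a run with $\delta\le1/\sqrt2$ is*
$$\Theta\big(\sigma^{-1/4}\sqrt n\,L+n^{1/4}L^{3/2}\big).$$
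2. *The iteration bound of Theorem 3.2 is optimal, up to a constant factor, among all multiplicities $k\in K\mathcal W_\sigma$ and all runs from $\mu=1/K$ with fixed $\theta$ and classical proximity at most $1/\sqrt2$.*

*If $\sigma\ge n/L^2$, these statements remain true when $\theta$ may change from step to step.*

*Proof.* If $\sigma\ge n/L^2$, then $R\le2L$ and Lemma 3.7 applies. Otherwise $R\le2\sqrt{n/\sigma}$ and Lemma 3.8 applies. Part 1 follows by taking $K=1$ and using Theorem 3.1. For part 2, a run with $\delta_k\le1/\sqrt2$ is $K$-close by (3), and $Kn\ge N/3$. □

**Remark 3.1.** The exponent $1/4$ is optimal without any restriction on the multiplicities. Take $\min\{\frac12\|x\|^2:x\ge0\}$ and any $k$. Consider a strictly feasible run on $(P_k)$ that starts on the central path and keeps $\delta_k\le1/\sqrt2$, with arbitrary update parameters.

Here $x=z$ and $\xi=\zeta$. By (10) and induction, all components of $r$ are equal, and so are those of $\xi$. As in Lemma 3.6, $\frac14\le1+r_i\le4$, and hence $|r_i|\le3/\sqrt N$. Then (10) gives $\xi_i>-\frac12$ and $\xi_i^2\le12/\sqrt N$. So one step lowers the logarithm of the gap by at most $14N^{-1/4}$. Reducing the gap by the factor $\exp(L)$ therefore takes at least $N^{1/4}L/14\ge n^{1/4}L/14$ steps.

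## 4. Conclusion and future remarks

For $1\le\log\frac n\epsilon\le\sqrt n$, every CQO problem with a strictly feasible pair has a weighted path that full-Newton steps follow, in the narrow neighborhood, in $O(n^{1/4}\log^{3/2}\frac n\epsilon)$ iterations. At the cost of a factor $(\log n)^{1/8}$, this path can be taken to be the classical central path of a description with repeated constraints. The spread of the weights appears as a penalty in earlier bounds. For the best weights in $\mathcal W_\sigma$ it instead lowers the worst-case count by a factor of order $\sigma^{1/4}$, until $\sigma$ reaches $n/L^2$.

The main open question is the cost of finding such weights, since Lemma 3.3 relies on Brouwer's theorem. It is also open whether $O(n)$ constraints suffice in Theorem 3.2, and whether a varying update parameter can improve the term $\sigma^{-1/4}\sqrt n\,L$.

## References

1. M. Achache: A weighted full-Newton step primal-dual interior point algorithm for convex quadratic optimization. Stat. Optim. Inf. Comput. 2 (2014), pp. 21–32.
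2. Y. Azrieli and E. Shmaya: Lipschitz games. Math. Oper. Res. 38 (2013), pp. 350–357.
3. S. Boucheron, G. Lugosi and P. Massart: Concentration Inequalities. A Nonasymptotic Theory of Independence. Oxford University Press (2013).
4. A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky: The central path visits all the vertices of the Klee–Minty cube. Optim. Methods Softw. 21 (2006), pp. 851–865.
5. B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial: Primal-dual target-following algorithms for linear programming. Ann. Oper. Res. 62 (1996), pp. 197–231.
6. M. Kojima, N. Megiddo, T. Noma and A. Yoshise: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538, Springer (1991).
7. Y. T. Lee and A. Sidford: Solving linear programs with Sqrt(rank) linear system solves. arXiv:1910.08033 (2019).
8. A. Mądry: Navigating central path with electrical flows: from flows to matchings, and back. Proc. 54th IEEE FOCS (2013), pp. 253–262.
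9. M. Mut and T. Terlaky: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online (2014).
10. L. Nirenberg: On elliptic partial differential equations. Ann. Scuola Norm. Sup. Pisa 13 (1959), pp. 115–162.
11. C. Roos, T. Terlaky and J.-Ph. Vial: Theory and Algorithms for Linear Optimization. An Interior Point Approach. Wiley (1997).
12. G. Sonnevend, J. Stoer and G. Zhao: On the complexity of following the central path of linear programs by linear extrapolation II. Math. Program. 52 (1991), pp. 527–553.
13. A. Vladu: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619 (2025).
14. G. Zhao and J. Stoer: Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals. Appl. Math. Optim. 27 (1993), pp. 85–103.
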